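# Tolled Certainty Equivalence gives $\log^{3+o(1)} T$ Regret at Almost Every Parameter for Dice-Driven MDPs of Bounded Span

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average reward learning in a countable Markov decision process (MDP) whose only unknowns are finitely many distributions on a finite set. We call these distributions dice, and their outcomes are observed. We assume that the optimal values have bounded span, also when tolls are charged for rolling dice, and that a known policy keeps rolling every die. We assume no irreducibility, no mixing and no gap between actions. We give an algorithm, Tolled Certainty Equivalence (TCE), whose regret is $O(\log^3 T\,(\log\log T)^2)$ at almost every parameter. With a single die, its regret averaged over a bounded, compactly supported prior density is at most $CH\log^3T$. Here $H$ is the span bound and $C$ does not depend on the states, dynamics or rewards. The exponent 3 is optimal: we construct a communicating MDP with three actions, one coin and $H=1$ in which every policy has regret $\Omega(\log^3T)$ at almost every bias of the coin.

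## 1 Introduction

An agent that controls a Markov decision process (MDP) without knowing its transition probabilities has to pay for finding them out. The price is its *regret* $R_T$, the expected reward it loses in $T$ steps relative to an agent that knows the model. In a finite MDP this price is low. For irreducible MDPs, Burnetas and Katehakis [2] showed that it grows like $\log T$ and found the best constant. Tewari and Bartlett [1] gave a simpler algorithm, Optimistic Linear Programming (OLP), which needs no knowledge of supports and satisfies

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{2|S||A|\,(H^*)^2}{\Phi^*}\,.\tag{1}$$

Here $|S|$ and $|A|$ count states and actions, $H^*$ bounds the optimal bias, and $\Phi^*$ is a minimal gap between optimal and suboptimal actions. Logarithmic regret was later extended to finite communicating MDPs [3], for which the best constant is now known as well [4,5].

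In many systems the states are numerous but the unknowns are few. A queue, a cache or a wearing machine may be driven by a handful of probabilities. As the state space grows, both $|S|$ and $1/\Phi^*$ in (1) can become infinite, and only the bound on the bias remains. What does such a bound give by itself?

We answer this question for MDPs driven by finitely many unknown dice, under the span and exploration assumptions of Section 2. The answer is $\log^3T$, up to a factor $(\log\log T)^2$.

- In every such MDP, our algorithm has regret $O(\log^3T\,(\log\log T)^2)$ at almost every parameter (Theorem 5).
- In one such MDP, every policy has regret $\Omega(\log^3T)$ at almost every parameter (Theorem 8). Thus logarithmic regret can be impossible almost everywhere.
- With one die, and regret averaged over a bounded, compactly supported prior density, both bounds are of order exactly $\log^3T$.

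The exceptional null set cannot be removed (Proposition 11).

Our model is a linear mixture MDP. The general guarantees known for that class, without dependence on the number of states, are of order $\sqrt T$. They hold under a bound on the diameter [8] or on the span [9]. The faster rates that we know of need more structure. Graves and Lai [6] allow general state spaces but compete with finitely many uniformly recurrent control laws. He, Zhou and Gu [7] assume a uniform gap in an episodic problem. Fast rates are also known under margin conditions [14] and in linear quadratic control [12,13]. We use none of these conditions. On finite MDPs the results of [1]–[5] remain stronger than ours. We treat planning as an oracle and make no claim about computation.

One of the three logarithms is the usual sum of squared estimation errors $1/t$. The other two come from the lack of mixing. The loss caused by planning with a slightly wrong parameter is governed by the fluctuations of a sum of sensitivities along the trajectory, and without mixing these might be large. However, large predictable fluctuations could be exploited at nearby parameters. That would make the optimal gain strongly convex, which a bounded function cannot be on average. Repeating this argument at all time scales shows that an error $u$ typically costs at most about $u^2\log^2(1/|u|)$ per step. Our lower bound is an MDP that charges this much.

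Several ingredients are borrowed. The model is essentially the relocatable action model of [10], and certainty equivalence goes back to Mandl [11]. Our tolls are a soft version of the restricted problems of [1,2], which exclude undersampled actions. The idea that only the parameters seen by the optimal controller need to be known precisely also appears in [13]. The variance recursion (12) is a standard device for dependent sums [15], and the proof of Proposition 10 adapts Rissanen's coding argument [16].

## 2 Preliminaries

A *dice-driven MDP* has a countable state space $S$, countable action sets $A(i)$, a finite set $Z$ of *dice* and a finite set $Y$ of *outcomes*. Taking action $a$ in state $i$ rolls the die $z(i,a)$. Its outcome $y$ is drawn from $\theta_{z(i,a)}$, independently of the past. The agent sees $y$, receives $r(i,a,y)\in[0,1]$, and moves to an observed state drawn from $K(\cdot\mid i,a,y)$. Everything is known except the parameter $\theta=(\theta_z)_{z\in Z}$. In the model of [1], each state-action pair has its own die and the outcome is the next state.

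Policies may be randomized and depend on the history. The state at time $t$ is $s_t$. Let $V_T^\pi(i;\theta)$ be the expected reward of $\pi$ in $T$ steps from $i$, and let $V_T(i;\theta)$ be its supremum over $\pi$. For a fixed initial state $i_0$, the regret is

$$R_T^\pi(\theta):=V_T(i_0;\theta)-V_T^\pi(i_0;\theta)\,.$$

Fix a support for each die and let $\Theta$ be the set of parameters with exactly these supports. Dropping one outcome from each support identifies $\Theta$ with an open subset of $\mathbb R^d$. We take $d\ge1$, and "almost every" refers to Lebesgue measure on $\Theta$. Let $e_1,\dots,e_d$ be the unit vectors and $|u|$ the $L_1$ norm in these coordinates. With $\|u\|_1:=\sum_{z,y}|u_z(y)|$, we have $|u|\le\|u\|_1\le2|u|$. Finally, fix an open set $U\subseteq\Theta$.

### 2.1 Tolls and gains

A *toll vector* is an element $c\in\{0,1,2\}^Z$. It lowers the reward by $c_z$ whenever $z$ is rolled. Let $V_n(i;\theta,c)$ be the optimal $n$-step value with these tolls.

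**Assumption 1.** *There is $H\ge1$ such that for all $\theta\in U$ and all toll vectors $c$, some number $\lambda(\theta,c)$ satisfies*
$$|V_n(i;\theta,c)-n\lambda(\theta,c)|\le H\quad\text{for all } n \text{ and } i\,.$$

**Assumption 2.** *The agent knows a stationary randomized policy $\pi^e$ with the following property. For each $\theta\in U$ there is $\ell_0$ such that, from every state and for every die, $\pi^e$ rolls that die within $\ell_0$ steps with probability at least $1/\ell_0$.*

Assumption 1 holds if the diameter is bounded on $U$. Indeed, the values at two states then differ by at most three times the diameter, and $n\lambda$ lies between their infimum and supremum by super- and subadditivity. In a finite communicating MDP in which every die is used, both assumptions hold near each parameter, with $\pi^e$ uniform. With a single die, tolls only shift rewards and Assumption 2 is automatic. In that case it suffices that the optimality equations have solutions with span bounded uniformly on $U$.

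The *gain* is $\lambda(\theta):=\lambda(\theta,0)$. For $D\subseteq Z$, let $c_D$ be $0$ on $D$ and $1$ elsewhere. Call $D$ *sufficient* at $\theta$ if $\lambda(\theta,c_D)=\lambda(\theta)$. Optimal values are convex and nonincreasing in the tolls, so a sufficient set also satisfies

$$\lambda(\theta,2c_D)=\lambda(\theta)\,.\tag{2}$$

### 2.2 Plans and certificates

An $n$-step *plan* for $(x,c)$ is a deterministic Markov policy $(\pi_t)_{t<n}$ that is within $1$ of optimal from every time and state, under parameter $x$ and tolls $c$. Plans exist by backward induction.

A deterministic Markov policy is *certified at $(x,c)$ with rate $\gamma$* if there are functions $h_0,\dots,h_n:S\to[-2H,2H]$ such that, for all $t<n$ and all $i$,

$$\langle x_z,g_t(i)\rangle-c_z\ge\gamma+h_t(i)\,.\tag{3}$$

Here $a=\pi_t(i)$, $z=z(i,a)$, and $g_t(i)\in\mathbb R^Y$ is defined by

$$g_t(i)(y):=r(i,a,y)+\sum_{i'}K(i'\mid i,a,y)\,h_{t+1}(i')\,.$$

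Summing (3) shows that such a policy earns at least $\ell\gamma-4H$ in expectation, net of tolls, in any $\ell$ consecutive steps from any state.

**Proposition 3.** *Let $x,x'\in U$. Every plan for $(x',c')$ is certified at $(x,c)$ with rate*
$$\lambda(x',c')+\min_{z}\big[c'_z-c_z-3H\|x_z-x'_z\|_1\big]\,,$$
*and $\lambda(x,c)$ is at least this rate. In particular, $\lambda(\cdot,c)$ is $3H$-Lipschitz in $\|\cdot\|_1$.*

*Proof.* Let $h_t(i)$ be the value of the plan from $(t,i)$ under $(x',c')$, minus $(n-t)\lambda(x',c')$. Then $|h_t|\le H+1\le 2H$, and (3) holds with equality at $(x',c')$ with rate $\lambda(x',c')$. The first claim follows because $\|g_t(i)\|_\infty\le3H$. Letting $n\to\infty$ gives the second. $\square$

### 2.3 Flatness

The next quantity takes the place of the gap in (1). Fix a compact set $W\subset U$, and let $2p$ be the smallest positive outcome probability over $W$. For $\theta\in W$ and $k\ge0$, define

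$$\rho_k:=\frac{\epsilon\,2^{-k}}{k+1}\,,\qquad B_k(\theta):=\{x:|x-\theta|\le\rho_k\}\,.$$

We choose $\epsilon\le p$ so small that $B_0(\theta)\subset U$ for all $\theta\in W$ and

$$\alpha:=\frac{72\,\epsilon}{\sqrt p}\le\frac1{12d+6}\,.\tag{4}$$

The *flatness* at scale $k$ measures how far the gain is from being affine on $B_k(\theta)$:

$$\Gamma_k(\theta):=H+\min_{\Lambda\text{ affine}}\ \max_{x\in B_k(\theta)}\big|4^k\lambda(x)-\Lambda(x)\big|\,.$$

It is continuous in $\theta$. We also write $\bar\Gamma_k:=\frac1{k+1}\sum_{j<k}\Gamma_j$ and $\Gamma_k^+:=\Gamma_k+\bar\Gamma_k$.

Lipschitz continuity alone would allow $\Gamma_k$ to grow almost like $2^k$. The gain of an MDP is much more regular.

**Proposition 4.** *Suppose Assumption 1 holds.*

*(a) If $\psi\ge0$ is smooth and supported in $W$, then $\sup_k\int\Gamma_k\psi\le CH$, where $C$ depends only on $d$ and $\psi$.*

*(b) We have $\sup_k\Gamma_k(\theta)<\infty$ at every $\theta\in W$ where, for some $M$ and all small $u$,*
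$$\lambda(\theta+u)+\lambda(\theta-u)-2\lambda(\theta)\le M|u|^2\,.\tag{5}$$

The proof is in Section 5.

## 3 The tolled certainty equivalence algorithm and its regret bound

---

**Algorithm 1** Tolled Certainty Equivalence

---

1: **for** epochs $j=1,2,\dots$ **do**

2: $\quad$ follow $\pi^e$ for $j^2$ steps

3: $\quad\hat\theta\leftarrow$ empirical frequencies of all rolls so far (uniform for a die never rolled)

4: $\quad n\leftarrow4^j$ and $s\leftarrow$ current state

5: $\quad D\leftarrow$ first subset of $Z$ with $V_n(s;\hat\theta,c_D)\ge V_n(s;\hat\theta,0)-n\,j^{-1/4}$

6: $\quad$ follow an $n$-step plan for $(\hat\theta,c_D)$

7: **end for**

---

In step 5, subsets are listed in a fixed order of increasing size. The algorithm thus looks for as few dice as possible with which the optimal gain can still be earned. Each of these dice is indispensable, so the plan rolls it often and it is estimated accurately at no extra cost. The other dice may be known only roughly, from step 2. The tolls exceed whatever the plan could appear to gain from these rough estimates. Tolls are used only in planning and are never paid. The algorithm is not told $H$, $U$ or the supports.

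**Theorem 5.** *Let a dice-driven MDP satisfy Assumptions 1 and 2, and let $R_T$ be the regret of Algorithm 1.*

*(a) For almost every $\theta\in U$, $\;R_T(\theta)=O\big(\log^3T\,(\log\log T)^2\big)$.*

*(b) For every $\theta\in U$ satisfying (5), $\;R_T(\theta)=O(\log^3T)$.*

*(c) Suppose there is one die, and let $\mu$ be a bounded probability density with compact support in $U$. Then*
$$\int R_T(\theta)\mu(\theta)\,d\theta\le CH\log^3T\quad\text{for all } T\ge2\,,$$
*where $C$ depends only on $|Y|$, $U$ and $\mu$.*

*The implied constants in (a) and (b) depend on the MDP and on $\theta$.*

*Proof.* Fix a compact $W\subset U$ and $\theta\in W$. Let $D^*$ be the first set that is sufficient at $\theta$. Below, $C$ denotes constants that may change from line to line but do not depend on $j$, $k$ or $T$.

The successive rolls of a die are i.i.d. Let $\hat\theta_{z,m}$ be the empirical distribution of the first $m$ rolls of $z$. The maximal form of Hoeffding's inequality gives

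$$\mathbb P\big[\exists\, m\ge N:\ \|\hat\theta_{z,m}-\theta_z\|_1>\delta\big]\le2|Y|\exp(-2N\delta^2/|Y|^2)\,.\tag{6}$$

Let $J=\lceil\log_4T\rceil$ and let $T'\ge T$ be the end of epoch $J$. By Assumption 1, $R_T$ is at most $2H$ plus the amount by which the expected reward up to $T'$ falls short of $T'\lambda(\theta)$. Step 2 contributes at most $J^3$ to this shortfall. Let $\mathcal E_j$ be the event of Proposition 6 below. The finitely many early epochs and the complements of the events $\mathcal E_j$ together contribute a constant.

Consider a large $j$. On $\mathcal E_j$, let $x$ agree with $\hat\theta$ on $D^*$ and with $\theta$ elsewhere. Then $x\in B_2(\theta)$. Let $k_j$ be the largest $k\le j$ with $x\in B_{k+2}(\theta)$. By Proposition 7 below, when $k_j=k$, step 6 contributes at most $60\cdot4^{j-k}\,\Gamma^+_k(\theta)$.

If $k_j=k<j$, then $|x-\theta|>\rho_{k+3}$. Every die in $D^*$ has been rolled at least $4^j/C$ times, so (6) yields

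$$\mathbb P[\mathcal E_j,\ k_j=k]\le C\exp\Big(-\frac{4^{j-k}}{C(k+1)^2}\Big)\,.$$

This also holds for $k=j$ once $C$ is large enough. Moreover,

$$\sum_{m\ge0}4^m\exp\Big(-\frac{4^m}{C(k+1)^2}\Big)=O\big((k+1)^2\big)\,.$$

Summing first over $j$ and then over $k$, and using $\Gamma_k\ge H\ge1$, we get

$$R_T(\theta)\le C\sum_{k\le J}(k+1)^2\,\Gamma_k^+(\theta)\le CJ^2\sum_{k\le J}\Gamma_k(\theta)\,.\tag{7}$$

Part (b) follows from (7) and Proposition 4(b). By Proposition 4(a), the series

$$\sum_k\frac{\Gamma_k(\theta)}{(k+2)\log^2(k+2)}$$

converges almost everywhere in the interior of $W$. Where it converges, $\sum_{k\le J}\Gamma_k=O(J\log^2J)$. Countably many such interiors cover $U$, which proves (a).

For (c), choose a smooth $\psi\ge\mu$ with compact support $W\subset U$. A toll on the only die does not change the set of plans, so we may take $D=Z$. At least $4^{j-1}$ rolls precede step 3 of epoch $j$. We replace $\mathcal E_j$ by the event $\hat\theta\in B_2(\theta)$, which fails with probability at most $C\exp(-4^j/C)$. The argument above then applies to every epoch and gives (7) with $C$ depending only on $|Y|$, $U$ and $W$. Integrating against $\psi$ and applying Proposition 4(a) finishes the proof. $\square$

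**Proposition 6.** *Suppose Assumptions 1 and 2 hold, and fix $\theta\in U$. Let $\mathcal E_j$ be the event that, after step 5 of epoch $j$, the following all hold:*

- *$\hat\theta\in U$ and $\|\hat\theta-\theta\|_1\le j^{-1/3}$;*
- *$D=D^*$;*
- *every die in $D^*$ has been rolled at least $4^j/C$ times.*

*For a suitable $C$ and all large $j$, we have $\mathbb P[\mathcal E_j]\ge1-C\exp(-j^{4/3}/C)$.*

**Proposition 7.** *Suppose Assumption 1 holds and $D$ is sufficient at $\theta\in W$. Let $\hat\theta\in U$ satisfy $\|\hat\theta_z-\theta_z\|_1\le1/(3H)$ for $z\notin D$. Let $x$ agree with $\hat\theta$ on $D$ and with $\theta$ elsewhere. If $x\in B_{k+2}(\theta)$ and $4^k$ divides $n$, then every $n$-step plan for $(\hat\theta,c_D)$ earns under $\theta$, from every state, at least*
$$n\lambda(\theta)-60\,n\,4^{-k}\,\Gamma_k^+(\theta)\,.$$

## 4 A matching lower bound

We now build an MDP with one coin of bias $\theta\in U=(1/4,3/4)$, which is tossed at every step. The agent writes down a guess of $\theta$, one binary digit per step. The environment tests the guess at every time scale and bets against the agent accordingly.

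A state is a finite sequence $(a_0,y_0),\dots,(a_{t-1},y_{t-1})$ of digits and tosses. Its length $t$ is its *age*. Its *guess* is

$$\xi:=\frac14+\sum_{m<t}a_m2^{-m-2}\,.$$

A *block of level $k$* is an interval $[m4^k,(m+1)4^k)$ of indices. Suppose a completed block of level $k$ contains $X$ heads, and the guess at its start was $\xi'$. Its *signal* is

$$\mathbb P[X^\circ<X]-\mathbb P[X^\circ>X]\in[-1,1]\,,$$

where $X$ is held fixed and $X^\circ\sim\mathrm{Bin}(4^k,\xi')$. Let $\varphi_k$ be the signal of the latest completed block of level $k$, or $0$ if there is none. The *stake* of the state is

$$w:=\sum_{k\ge1}k\,2^{-k}\varphi_k\in[-2,2]\,.$$

There are three actions. Action $a\in\{0,1\}$ appends $(a,y)$ to the state, where $y\in\{0,1\}$ is the new toss. It pays

$$\tfrac12-\beta\,w\,(y-\xi)\,,$$

where $w$ and $\xi$ belong to the current state and $\beta\le1/4$ is a constant fixed below. The action *restart* pays $0$ and leads to the empty sequence. The MDP is communicating.

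**Theorem 8.** *For a suitable $\beta>0$, this MDP satisfies Assumptions 1 and 2 on $U=(1/4,3/4)$, with $H=1$ and $\lambda\equiv1/2$. There is $\kappa_0>0$ such that every policy $\pi$ satisfies*
$$\liminf_{T\to\infty}\frac{R_T^\pi(\theta)}{\log^3T}\ge\kappa_0\quad\text{for almost every }\theta\in U\,.$$

Since $\lambda$ is constant, Theorem 5(b) gives regret $O(\log^3T)$ at every $\theta\in U$. So $\log^3T$ is the exact order for this MDP. By Fatou's lemma, the lower bound also holds on average over any prior density, which matches Theorem 5(c).

*Proof.* Let $f(u):=u^2\log^2(e/|u|)$, with $f(0)=0$. For $|u|\le1$, this is increasing in $|u|$ and at most $1$. Let $\xi_t$ and $w_t$ be the guess and stake at time $t$, and put $u_t:=\theta-\xi_t$. Writing a digit has conditional expected reward $1/2-\beta w_tu_t$.

Take $\beta\le 1/4$ so small that $\beta C_1\le1/4$, with $C_1$ from Proposition 9 below. Apply that proposition conditionally to each stretch between restarts. A restart loses $1/2$ relative to the reward $1/2$. Half of this loss pays for the term $\beta C_1$ of the next stretch. The other half is at least $f(u_t)/4$. Hence, for some $\kappa_2>0$, every policy and every state $i$ satisfy

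$$\frac T2-V_T^\pi(i;\theta)\ge\kappa_2\sum_{t<T}\mathbb E f(u_t)-\frac14\,.\tag{8}$$

In particular, $V_T\le T/2+1$. Conversely, consider the policy that restarts once and then writes the digits of $\theta$. At age $t$ its error is at most $2^{-t-1}$, so it earns at least $T/2-1/2-2\beta\ge T/2-1$. This proves Assumption 1 with $H=1$ and $\lambda\equiv1/2$. The regret is at least the left side of (8) minus $1$, so Proposition 10 completes the proof. $\square$

**Proposition 9.** *There are constants $\kappa_1,C_1>0$ such that, for every $\theta\in U$, every starting state, every rule for writing digits and every bounded stopping time $\tau$,*
$$\mathbb E\sum_{t<\tau}w_tu_t\ge\kappa_1\,\mathbb E\sum_{t<\tau}f(u_t)-C_1\,.$$

**Proposition 10.** *There is a constant $\kappa_3>0$ with the following property. If each $\xi_t\in[1/4,3/4]$ is a function of the first $t$ tosses and of independent randomness, then for almost every $\theta\in U$,*
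$$\liminf_{T\to\infty}\frac1{\log^3T}\sum_{t<T}\mathbb E_\theta f(\theta-\xi_t)\ge\kappa_3\,.$$

Proposition 9 holds from every state. Theorem 8 therefore remains true, with the same proof, if a restart may jump to any state the agent chooses. That variant has countably many actions and diameter $1$.

Finally, the null set in Theorem 5(a) is unavoidable.

**Proposition 11.** *There is an MDP with two actions and one coin, satisfying Assumptions 1 and 2 on $(0,1)$, in which the following holds for every policy $\pi$. The set of $\theta$ such that $R_T^\pi(\theta)=O(T^a)$ for some $a<1/2$ is meagre.*

## 5 Proofs of auxiliary propositions

Propositions 4 and 7 both rest on the next lemma. Fix $\theta\in W$ and omit it from the notation. As in Section 4, a block of level $k$ is a time interval $[m4^k,(m+1)4^k)$. For a given Markov policy and toll vector, let $v_{I,i}(x)$ be the expected reward, net of tolls, earned under $x$ during the block $I$ when that block starts in state $i$.

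**Lemma 12.** *Let an $n$-step policy be certified at $(x',c)$ with rate $\lambda(x')-\Delta$, where $\Delta\ge0$. Suppose $x'\in B_k$ and $4^k$ divides $n$. Put $\eta:=6\alpha\bar\Gamma_k+4^k\Delta$. For each block $I\subseteq[0,n)$ of level $k$ and each state $i$, there is an affine function $F$ with $F(x')=4^k(\lambda(x')-\Delta)$ and*

$$F(x)-\eta-4H\le v_{I,i}(x)\le4^k\lambda(x)+H\qquad\text{for all }x\in B_k\,.\tag{9}$$

*If moreover $x,x'\in B_{k+2}$, then*

$$v_{I,i}(x)\ge4^k\big(\lambda(x)-4\Delta\big)-12\,\Gamma_k^+\,.\tag{10}$$

*Proof.* The left side of (3) is affine in the parameter. Let $G_t\in\mathbb R^d$ be its gradient at the state $s_t$. This is a bounded function of $(t,s_t)$. Let $G_I:=\sum_{t\in I}G_t$. Summing (3) over a block $I$ of level $j\le k$ gives

$$v_{I,i}(x)\ge4^j(\lambda(x')-\Delta)+(x-x')\cdot\mathbb E_x[G_I\mid i]-4H\,.\tag{11}$$

Let $m_{I,i}:=\mathbb E_{x'}[G_I\mid i]$. We track two quantities at each level $j$:

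- $\sigma_j$ is the supremum of the standard deviation under $x'$ of a coordinate of $G_I$, over coordinates, blocks of level $j$ and starting states.
- $\omega_j$ is the supremum of $\|m_{I,i}-m_{I,i'}\|_\infty$ over blocks of level $j$ and pairs of states.

Note that $\sigma_0=0$. Split a block of level $j+1$ into four blocks of level $j$, and center each of the four sums at its conditional mean given its starting state. The centered sums are orthogonal. The first conditional mean is constant, and each coordinate of the other three has standard deviation at most $\omega_j$. Therefore,

$$\sigma_{j+1}\le2\sigma_j+3\omega_j\,.\tag{12}$$

*Changing the measure.* Let $x\in B_j$. Then $\|x-x'\|_1\le4\rho_j$, so the $\chi^2$-divergence of one roll under $x$ from the same roll under $x'$ is at most $16\rho_j^2/p$. By (4), the divergence of a whole block is at most

$$(1+16\rho_j^2/p)^{4^j}-1\le32\cdot4^j\rho_j^2/p\,.$$

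Since $|x-x'|\le2\rho_j$, the Cauchy–Schwarz inequality gives

$$\big|(x-x')\cdot(\mathbb E_x[G_I\mid i]-m_{I,i})\big|\le\eta_j:=\frac{12}{\sqrt p}\,2^j\rho_j^2\,\sigma_j\,.$$

Define $F_{I,i}(x):=4^j(\lambda(x')-\Delta)+(x-x')\cdot m_{I,i}$. Tolls are nonnegative, so (11) and Assumption 1 imply

$$F_{I,i}(x)-\eta_j-4H\le v_{I,i}(x)\le4^j\lambda(x)+H\qquad\text{for all }x\in B_j\,.\tag{13}$$

*Bounding the conditional means.* Let $\Lambda_j$ attain the minimum that defines $\Gamma_j$. By (13) and $\Gamma_j\ge H$,

$$\Lambda_j-F_{I,i}\ge-\eta_j-5\Gamma_j\ \text{ on }B_j\,,\qquad(\Lambda_j-F_{I,i})(x')\le\Gamma_j+4^j\Delta\,.\tag{14}$$

For $j<k$ we have $x'\in B_{j+1}$, so the points $x'\pm\frac12\rho_je_\nu$ lie in $B_j$. By (14), every partial derivative of the affine function $\Lambda_j-F_{I,i}$ is then at most $2(\eta_j+6\Gamma_j+4^j\Delta)/\rho_j$ in absolute value. Since $\Lambda_j$ does not depend on $i$,

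$$\omega_j\le\frac4{\rho_j}\big(\eta_j+6\Gamma_j+4^j\Delta\big)\,.\tag{15}$$

This inequality is what replaces a mixing assumption.

*Closing the recursion.* Put $q:=(j+1)/(j+2)$, so that $\rho_{j+1}=q\rho_j/2$. Combining (12) and (15),

$$\eta_{j+1}\le q^2\eta_j+\frac{q^2\alpha}{j+1}\big(\eta_j+6\Gamma_j+4^j\Delta\big)\,.$$

As $\alpha\le1$, this gives

$$(j+2)\,\eta_{j+1}\le(j+1)\,\eta_j+\alpha\big(6\Gamma_j+4^j\Delta\big)\,.$$

Summing from $\eta_0=0$ yields $\eta_k\le\eta$. Thus (9) follows from (13).

For (10), the reflected point $2x'-x$ lies in $B_k$. Since $\Lambda_k-F$ is affine, (14) gives

$$(\Lambda_k-F)(x)=2(\Lambda_k-F)(x')-(\Lambda_k-F)(2x'-x)\le7\Gamma_k+\eta+2\cdot4^k\Delta\,.$$

Together with (9), this shows that $v_{I,i}(x)\ge4^k\lambda(x)-12\Gamma_k-2\eta-2\cdot4^k\Delta$. Substituting the value of $\eta$ proves (10). $\square$

*Proof of Proposition 4.* Put $\delta:=6\alpha\bar\Gamma_k+5H$. For each $x'\in B_k$, apply (9) to a $4^k$-step plan for $(x',0)$, for which $\Delta=0$. We obtain an affine function $F_{x'}$ that equals $4^k\lambda$ at $x'$ and is at most $4^k\lambda+\delta$ on $B_k$.

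The function $E:=4^k\lambda-F_\theta$ is at least $-\delta$ on $B_k$ and vanishes at $\theta$. Its values at the $2d$ vertices of $B_k$ sum to

$$M_k(\theta):=4^k\sum_{\nu=1}^d\big[\lambda(\theta+\rho_ke_\nu)+\lambda(\theta-\rho_ke_\nu)-2\lambda(\theta)\big]\,.$$

So each vertex value is at most $M_k+(2d-1)\delta$. For any $x'\in B_k$, the affine function $F_{x'}-F_\theta$ equals $E$ at $x'$, is at most $E+\delta$, and attains its maximum at a vertex. Hence $-\delta\le E\le M_k+2d\delta$ on all of $B_k$. Adding a suitable constant to $F_\theta$ and using (4),

$$\Gamma_k\le H+\frac{M_k+(2d+1)\delta}2\le\frac{M_k}2+(5d+4)H+\frac{\bar\Gamma_k}2\,.\tag{16}$$

Under (5), the sequence $M_k(\theta)$ is bounded above, and (b) follows from (16) by induction.

For (a), observe that $M_k$ enters (16) with its sign. We can therefore move the second differences onto $\psi$:

$$\int M_k\psi=4^k\sum_\nu\int\lambda(\theta)\big[\psi(\theta+\rho_ke_\nu)+\psi(\theta-\rho_ke_\nu)-2\psi(\theta)\big]\,d\theta\le C_\psi\,.$$

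The last step uses $0\le\lambda\le1$ and $4^k\rho_k^2\le1$. Integrating (16), induction gives $\int\Gamma_k\psi\le C_\psi+(10d+8)H\int\psi$. $\square$

*Proof of Proposition 7.* By (2), plans for $(\theta,2c_D)$ are certified there with rate $\lambda(\theta)$. Apply (10) to them with $x'=\theta$ and $\Delta=0$. Summing over blocks and letting the horizon grow,

$$\lambda(x,2c_D)\ge\lambda(x)-12\cdot4^{-k}\,\Gamma_k^+\,.$$

The parameters $x$ and $\hat\theta$ agree on $D$. On every other die they differ by at most $1/(3H)$, which one unit of toll covers. Two applications of Proposition 3 now give

$$\lambda(x,2c_D)\le\lambda(\hat\theta,c_D)\le\lambda(x)\,.$$

The second application also shows that a plan for $(\hat\theta,c_D)$ is certified at $(x,0)$ with rate $\lambda(\hat\theta,c_D)$. This rate equals $\lambda(x)-\Delta$ with $0\le\Delta\le12\cdot4^{-k}\Gamma_k^+$.

Apply (10) once more, now with base point $x$ and evaluation point $\theta$. In each block of level $k$, the plan earns under $\theta$ at least $4^k\lambda(\theta)-60\,\Gamma_k^+$. Summing over blocks proves the claim. $\square$

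*Proof of Proposition 6.* Let $\mathcal A_j$ be the event that, in step 3 of epoch $j$, every die has been rolled and $\|\hat\theta-\theta\|_1\le j^{-1/3}$. By Assumption 2 and Azuma's inequality, step 2 rolls every die at least $j^2/C$ times, except with probability $C\exp(-j^2/C)$. By (6), $\mathcal A_j$ therefore fails with probability at most $C\exp(-j^{4/3}/C)$.

Suppose $j$ is large and $\mathcal A_j$ holds. Outcomes outside the supports never occur, so $\hat\theta\in U$. By Assumption 1 and Proposition 3, for every toll vector $c$,

$$\big|V_n(s;\hat\theta,c)/n-\lambda(\theta,c)\big|\le3Hj^{-1/3}+H4^{-j}=o(j^{-1/4})\,.$$

Thus the test in step 5 accepts exactly the sets that are sufficient at $\theta$, and $D=D^*$.

No proper subset of $D^*$ is sufficient. So there is $\zeta>0$ with $\lambda(\theta,c_{D^*\setminus\{z\}})\le\lambda(\theta)-3\zeta$ for all $z\in D^*$. Fix a power of four $\ell\ge5H/\zeta$, and consider any $\ell$ consecutive steps of the plan, from any state.

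By Proposition 3, their expected reward under $\theta$, net of the tolls $c_{D^*}$, is at least $\ell(\lambda(\theta)-6Hj^{-1/3})-4H$. If $z$ is also charged a unit toll, Assumption 1 bounds the net reward by $\ell(\lambda(\theta)-3\zeta)+H$. The difference between the two net rewards is the expected number of rolls of $z$. For large $j$ it is therefore at least $\zeta\ell$.

By Azuma's inequality, step 6 rolls each die in $D^*$ at least $\zeta4^j/2$ times, except with probability $C\exp(-4^j/C)$. Applying this to epoch $j-1$ and intersecting with $\mathcal A_j$ proves the claim. $\square$

*Proof of Proposition 9.* We first bound the mean signal of a block of length $\ell=4^k$ that starts with guess $\xi'$. Call it $\bar\varphi(\theta)$. By symmetry, $\bar\varphi(\xi')=0$. With independent $X'\sim\mathrm{Bin}(\ell-1,\theta)$ and $X^\circ\sim\mathrm{Bin}(\ell,\xi')$, differentiation gives

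$$\bar\varphi'(\theta)=\ell\,\big(\mathbb P[X^\circ=X']+\mathbb P[X^\circ=X'+1]\big)>0\,.$$

By the local limit theorem for the binomial distribution, this is at least a universal multiple of $\sqrt\ell$ when $\theta,\xi'\in[1/4,3/4]$ and $|\theta-\xi'|\le\ell^{-1/2}$. So $\bar\varphi(\theta)$ has the sign of $\theta-\xi'$, and for a universal $\kappa\in(0,1/2]$,

$$|\bar\varphi(\theta)|\ge2\kappa\min\{2^k|\theta-\xi'|,\,1\}\,.\tag{17}$$

There are no restarts here, so we index time by age. Let $t_0$ be the first age visited at which $2^{-t}\le\kappa u_t^2/64$. Before $t_0$, the error $|u_t|$ is bounded by a fixed geometric sequence. Since $|w_tu_t|\le2|u_t|$ and $f(u_t)\le2|u_t|$, those ages contribute at most a constant to either side of the claim.

Now condition on the history at $t_0$, on the event $t_0<\tau$. Put $u:=u_{t_0}$ and $N:=\mathbb E[\tau-t_0]$. Later digits move the guess by at most $2^{-t_0}$, so

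$$|u_t-u|\le\kappa u^2/64\le|u|/2\qquad\text{for all }t\ge t_0\,.\tag{18}$$

Imagine that the process continues past $\tau$. Consider the blocks of level $k$ that start in $[t_0,\tau)$. Whether a block is among them is decided before its first toss. By (17) and (18), the conditional mean of $u$ times its signal is at least

$$\mu_k:=\kappa|u|\min\{2^k|u|,1\}\le|u|\,.$$

The total length of these blocks is at least $\tau-t_0-4^k$. Each signal is in force for $4^k$ steps. Together the signals are in force on an interval whose endpoints are within $2\cdot4^k$ of $t_0$ and $\tau$. Writing $\varphi_{k,t}$ for the signal in force at age $t$, we conclude that

$$\mathbb E\sum_{t_0\le t<\tau}u\,\varphi_{k,t}\ge\mu_kN-5\cdot4^k|u|\,.\tag{19}$$

The same sum is also at least $-|u|N$. We use (19) up to a level $k^*$ and this trivial bound above it. Let

$$L:=\log_2(1/|u|)\ge1\,,\qquad k^*:=\lceil L-\log_2L\rceil+b\,,$$

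where $b\ge1$ is a fixed integer with $(b+4)2^{-b}\le\kappa/32$. Then $L/2\le k^*\le(b+2)L$ and $2^b\le2^{k^*}L|u|\le2^{b+1}$. After multiplying by the weights $k2^{-k}$, there are three contributions.

- The drift per step is $\sum_{k\le k^*}k2^{-k}\mu_k$. The levels $k\le\min\{k^*,L\}$ alone make it at least $\kappa L^2u^2/8$.
- The levels above $k^*$ subtract at most $(k^*+2)2^{-k^*}|u|\le\kappa L^2u^2/32$ per step.
- The boundary terms total at most $5|u|\sum_{k\le k^*}k2^k\le20(b+2)2^b$, which is a constant.

By (18), replacing $w_tu$ by $w_tu_t$ loses at most another $\kappa u^2/32$ per step. Therefore,

$$\mathbb E\sum_{t_0\le t<\tau}w_tu_t\ge\frac\kappa{16}L^2u^2N-20(b+2)2^b\,.$$

Finally, $f(u_t)\le\frac94f(u)\le9L^2u^2$. The claim follows with $\kappa_1=\kappa/144$. $\square$

*Proof of Proposition 10.* The sum is nondecreasing in $T$, so it suffices to consider $T=m^8$ with $m$ a power of two. Let $\bar y$ be the mean of the first $m$ tosses, clipped to $[1/4,3/4]$. For $t\ge m$, let $\tilde\xi_t$ be the point of $[\bar y-m^{-1/4},\bar y+m^{-1/4}]$ nearest to $\xi_t$. It lies in $[1/4,3/4]$.

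Define a law $Q$ as follows. The auxiliary randomness keeps its distribution. The first $m$ tosses follow the uniform mixture of all Bernoulli laws. Each later toss has conditional mean $\tilde\xi_t$. The mixture is at least $1/(m+1)$ times any Bernoulli law, so the chain rule gives

$$\mathrm{KL}(\mathbb P_\theta\,\|\,Q)\le\log(m+1)+\frac{16}3\sum_{m\le t<T}\mathbb E_\theta(\theta-\tilde\xi_t)^2\,.$$

Let $\mathcal F_\theta$ be the event that the mean of all $T$ tosses is within $m^{-4}$ of $\theta$. Chebyshev's inequality gives $\mathbb P_\theta[\mathcal F_\theta]\ge3/4$. Also, $\int Q[\mathcal F_\theta]\,d\theta\le2m^{-4}$. So $Q[\mathcal F_\theta]\le m^{-3}$ outside a set of measure $2/m$. By the Borel–Cantelli lemma, this holds for almost every $\theta$ and all large $m$. The data processing inequality then gives

$$\mathrm{KL}(\mathbb P_\theta\,\|\,Q)\ge\tfrac94\log m-\log2\,.$$

Comparing the two bounds, for large $m$,

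$$\sum_{m\le t<T}\mathbb E_\theta(\theta-\tilde\xi_t)^2\ge\tfrac15\log m\,.\tag{20}$$

The event $|\bar y-\theta|>m^{-1/4}$ has probability at most $2e^{-2\sqrt m}$ and contributes $o(1)$ to (20). Outside it, $|\theta-\tilde\xi_t|\le\min\{|\theta-\xi_t|,\,2m^{-1/4}\}$, and hence

$$f(\theta-\xi_t)\ge f(\theta-\tilde\xi_t)\ge\tfrac1{16}(\theta-\tilde\xi_t)^2\log^2m\,.$$

Together with (20) and $\log T=8\log m$, this proves the claim. $\square$

*Proof of Proposition 11.* Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. At each step the next state is $m$ with probability $2^{-m}$, independently of everything else. In state $m$, one action pays the toss $y$ and the other pays $q_m$. Both assumptions hold with $H=1$. A wrong choice in state $m$ adds $|\theta-q_m|$ to the regret.

Fix a policy, a constant $C$ and $a<1/2$. Each $R_T^\pi$ is continuous in $\theta$, so the set

$$\{\theta:R_T^\pi(\theta)\le CT^a\text{ for all }T\}$$

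is closed in $(0,1)$. Suppose it contains a neighborhood of some $q_m$, and let $\theta_\pm:=q_m\pm T^{-1/2}$ with $T$ large. The KL-divergence between the laws of $T$ tosses under $\theta_+$ and $\theta_-$ stays bounded. By the Bretagnolle–Huber inequality [17], at each time $1\le t<T$ the two probabilities of being in state $m$ and choosing wrongly sum to at least a positive constant. Thus $R_T^\pi(\theta_+)+R_T^\pi(\theta_-)=\Omega(\sqrt T)$, a contradiction. The set is therefore nowhere dense. A countable union over $C$ and $a$ finishes the proof. $\square$
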